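# RATE OF APPROXIMATION BY FLOWS FOR THE EIKONAL EQUATION: A PROOF BY THE CHAIN RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution of the eikonal equation can be approximated by accumulating its cost function along the flow of a learned vector field. A recent theorem bounds the error in terms of the time horizon, the accuracy of the field and a stopping radius. Its proof compares exact and approximate trajectories through a singular Grönwall inequality and a bootstrap argument. In this paper, we give a short proof that compares no trajectories. Differentiating the solution along the approximate flow gives a pointwise error bound under a weaker hypothesis, and the theorem follows by one integration. We also show that the printed statement needs two corrections. A nonvanishing condition must be relaxed, as the original proof tacitly does, and one constant must be enlarged in dimensions 4 to 12, by a factor that we determine exactly.

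## 1 INTRODUCTION

When a residual network is idealized as the flow of a differential equation, its depth becomes a time horizon $T$. Such flows are known to be universal approximators (Li et al., 2022; Ruiz-Balet and Zuazua, 2023). It is harder to say how the error depends on $T$, and the answer varies with the class of targets.

The paper *Rate of Approximation by Flows: A Case Study on the Eikonal Equation*, cited below as [RAF], studies this question for solutions of $|\nabla u|=f$ with one source point. Its main result, Theorem 2.1, is an $L^1$ error bound that is quadratic in the shortfall of the time horizon.

The proof in [RAF] shows that each approximate trajectory stays near the corresponding characteristic. This is delicate because the characteristic field is singular at the source. The argument needs a hitting time bound from the variational formula, a Grönwall inequality whose coefficient blows up, and a bootstrap lemma. It then treats the end of each trajectory separately and compares stopped and unstopped flows.

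However, the theorem concerns only the cost of a trajectory. Along any unit-speed curve that points nearly in the direction of $-\nabla u$, the cost accumulates at nearly the rate at which $u$ decreases. The distance from the curve to a characteristic plays no role.

The contributions of this paper are the following:

- We prove the rate theorem of [RAF] from the chain rule and an elementary bound on the growth of $u$ (Theorem 3.1). No lemma of [RAF] is used, and neither is the method of characteristics or the variational formula.

- The same argument gives a pointwise bound under a weaker hypothesis. It uses no Lipschitz constant of the cost function or of the exact field, and it removes one of the three error terms.

- We show that both of our changes to the printed statement are forced by counterexamples (Proposition B.1).

## 2 RELATED WORK

**Approximation rates of flow maps** Li et al. (2022) obtain rates in dimension one, and Ruiz-Balet and Zuazua (2023) obtain $L^2$ rates that deteriorate with the dimension. Cheng et al. (2026) study the minimal time needed to approximate a diffeomorphism by flows. The setting and the rate theorem considered here are due to [RAF], whose proof is the only earlier one that we know.

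**Cost estimates for approximate feedback** Differentiating a value function along a trajectory is the classical verification argument of optimal control (Bardi and Capuzzo-Dolcetta, 1997). Approximate versions are also standard. Bressan and Priuli (2007, step 9 of the proof of Theorem 1) use one to bound the cost of a nearly optimal feedback, and Grüne and Rantzer (2008) use one in discrete time. Liu (2026, Theorem 1 and Remark 2) obtains two-sided relative error bounds for Lyapunov equations in this way, and confines trajectories by sublevel sets. These are the closest precedents for our key inequality, equation 9. Our contribution is to observe that this known device replaces the entire trajectory analysis of [RAF], including the treatment of the finite horizon and the stopping radius.

**Growth from a lower bound on the gradient** The lower bound in Lemma A.1 is a special case of the error bounds derived from the variational principle of Ekeland (1974); see Azé and Corvellec (2004). We include the usual short proof.

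## 3 SETTING AND MAIN RESULT

We translate the source point to the origin. Let $B_r$ be the open ball of radius $r$ about the origin in $\mathbb R^d$, let $\sigma_d$ be the area of the unit sphere $\partial B_1$, and write $s_+=\max\{s,0\}$.

### 3.1 TARGET SPACE

The target space $\Sigma$ consists of the Lipschitz functions $u\ge0$ on $\mathbb R^d$ with $u(0)=0$ that are $C^1$ away from the origin, and whose cost function $f:=|\nabla u|$ is Lipschitz there and satisfies

$$0<a:=\inf f\le b:=\sup f<\infty .$$

For $u\in\Sigma$, set

$$C_u:=\frac ba,\qquad V_u:=-\frac{\nabla u}{f},\qquad \tilde V_u(x):=|x|\,V_u(x),\qquad \tilde V_u(0):=0.$$

The field $\tilde V_u$ is continuous. As in [RAF], $L$ and $L_f$ denote the Lipschitz constants of $\tilde V_u$ and $f$. We need them only to state the original estimate.

### 3.2 HYPOTHESIS SPACE

Fix a horizon $T>0$ and a stopping radius $\varepsilon>0$. Given a Lipschitz vector field $W$, put $V=W/|W|$. For $|x|>\varepsilon$, solve

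$$\dot z=V(z),\qquad z(0)=x,$$

and stop at the first time $S$ at which $S=T$ or $|z(S)|=\varepsilon$. Define

$$\hat u_W(x):=\int_0^S f(z(t))\,dt, \tag{1}$$

and set $\hat u_W(x):=0$ for $|x|\le\varepsilon$. This is the function denoted by $\Gamma_u^{T,\varepsilon}(V)$ in [RAF].

For a family $\mathcal W$ of Lipschitz vector fields, the hypothesis space and the field error are

$$\mathcal H_T^u(\mathcal W,\varepsilon):=\{\hat u_W \mid W\in\mathcal W,\ \hat u_W\text{ is well defined on }B_1\},\qquad E:=\inf_{W\in\mathcal W}\|W-\tilde V_u\|_{L^\infty(B_{C_u})}.$$

Here "well defined" means that $W$ does not vanish on the stopped trajectories.

Definition 2.1 of [RAF] literally requires $W\neq0$ on all of $\mathbb R^d$. Under that requirement the rate theorem is false (Proposition B.1). The proof in [RAF] does not impose it: see equations 19 and 21 there, where any nearly best field is admitted. We follow that proof's reading. Our pointwise estimate holds for each individual field, so it also covers any stricter admission rule if $E$ is computed over the admitted fields.

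### 3.3 APPROXIMATION RATE AND ITS CONSEQUENCES

The exponent and the constants of [RAF] are

$$p=C_u(L+1)+2,\qquad C_1=\frac{2\pi b}{C_u},\qquad C_2=\pi L_f(6C_u^3+3C_u^2),\qquad C_3=2\pi b.$$

We also set $\kappa_d:=\max\{1,\sigma_d/(4\pi)\}$. This factor equals $1$ for $d\le3$ and for $d\ge13$, and it is always less than $2.64$ (Appendix A.2).

**Theorem 3.1.** *Let $d\ge1$, $u\in\Sigma$, $T>0$ and $0<\varepsilon<1$.*

*(i) If $W$ is Lipschitz and $\|W-\tilde V_u\|_{L^\infty(B_{C_u})}\le\varepsilon^2/4$, then $\hat u_W$ is well defined on $B_1$ and*

$$|u(x)-\hat u_W(x)|\le b\max\Big\{\varepsilon,\ |x|-\frac{T}{C_u}\Big\}\qquad\text{for all }x\in B_1. \tag{2}$$

*(ii) If*

$$(2C_u^2+C_u)(4E)^{1/p}<\varepsilon, \tag{3}$$

*then*

$$\inf_{\hat u\in\mathcal H_T^u(\mathcal W,\varepsilon)}\|u-\hat u\|_{L^1(B_1)}\le\frac{\sigma_d\,b}{2C_u^2}(C_u-T)_+^2+|B_1|\,b\,\varepsilon. \tag{4}$$

*In particular,*

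$$\inf_{\hat u\in\mathcal H_T^u(\mathcal W,\varepsilon)}\|u-\hat u\|_{L^1(B_1)}\le\kappa_dC_1(C_u-T)_+^2+C_2(4E)^{1/p}+C_3\varepsilon. \tag{5}$$

Equation 3 is the hypothesis of Theorem 2.1 in [RAF], and equation 5 is its conclusion, which is printed there without $\kappa_d$. The constants in [RAF] are computed from the area of a planar disc. We thus recover the printed constants for $d\le3$ and $d\ge13$. For $4\le d\le12$ the printed inequality is false, and $\kappa_d$ is the smallest factor on $C_1$ that repairs it (Proposition B.1).

*Proof idea.* Outside the stopping ball, $V\cdot V_u$ is close to $1$. By the chain rule, the accumulated cost therefore equals the decrease of $u$ up to a factor $1+\varepsilon$. Since $u$ decreases, the trajectory stays in the region where $W$ is accurate. If it reaches the stopping ball, the remaining value of $u$ is at most $b\varepsilon$. If it does not, it has accumulated a cost of at least $aT$. These two cases give the two entries of the maximum in equation 2. The complete proof is in Appendix B.1. □

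Equation 2 shows that for $T\ge C_u$ the error is at most $b\varepsilon$ uniformly on $B_1$, in every dimension. Equation 4 shows that the term containing $C_2$ can be dropped.

The exponent $1/p$ can be removed as well. Proposition B.2, which is not needed for the theorem, shows that a field error of $\varepsilon/3$ is enough. When $T\ge C_u$ and $0<E<1/4$, the choice $\varepsilon=4E$ then gives a uniform error of at most $4bE$.

## 4 LIMITATIONS AND FUTURE WORK

Our argument estimates values only. It does not give the closeness of trajectories asserted in the auxiliary Theorem B.2 of [RAF], which the rate theorem turns out not to need. Like [RAF], we treat continuous-time flows and solutions that are $C^1$ away from the source. Extensions to the Euler scheme and to general viscosity solutions remain to be studied.

## REFERENCES

[RAF] *Rate of approximation by flows: a case study on the eikonal equation.* Manuscript, authors not stated.

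D. Azé and J.-N. Corvellec. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: Control, Optimisation and Calculus of Variations*, 10:409–425, 2004.

M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations.* Birkhäuser, 1997.

A. Bressan and F. S. Priuli. Nearly optimal patchy feedbacks for minimization problems with free terminal time. arXiv:0708.3897, 2007.

J. Cheng, Q. Li, T. Lin and Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Transactions on Automatic Control*, 53:2100–2111, 2008.

Q. Li, T. Lin and Z. Shen. Deep learning via dynamical systems: an approximation perspective. *Journal of the European Mathematical Society*, 2022.

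J. Liu. Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations. arXiv:2603.19545, 2026.

D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65:735–773, 2023.

## A ELEMENTARY PROPERTIES

### A.1 GROWTH OF THE SOLUTION

**Lemma A.1.** *For $u\in\Sigma$ and $x\in\mathbb R^d$,*

$$a|x|\le u(x)\le b|x|. \tag{6}$$

*Proof.* The upper bound follows by integrating $\nabla u$ along the segment from $0$ to $x$.

For the lower bound, fix $0<\lambda<a$. Since $u\ge0$, the function $y\mapsto u(y)+\lambda|y-x|$ attains its minimum at some $y_*$. The triangle inequality gives $u(y)\ge u(y_*)-\lambda|y-y_*|$ for all $y$. If $y_*\ne0$, this forces $|\nabla u(y_*)|\le\lambda<a$, which is impossible. Hence $y_*=0$, and comparison with $y=x$ gives $\lambda|x|\le u(x)$. Let $\lambda\uparrow a$. □

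### A.2 DIMENSIONAL CONSTANTS

These facts serve only to compare our constants with the printed ones. Recall that $\sigma_1=2$, $\sigma_2=2\pi$ and $\sigma_{d+2}=2\pi\sigma_d/d$. Thus $\sigma_d$ increases along odd $d$ up to $7$ and along even $d$ up to $8$, and decreases along each parity afterwards. The relevant values, rounded except at $d=3$, are:

| $d$ | 3 | 4 | 7 | 8 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
| $\sigma_d/(4\pi)$ | 1 | 1.571 | 2.632 | 2.584 | 1.649 | 1.275 | 0.942 | 0.668 |

So $\kappa_d>1$ exactly when $4\le d\le12$, and $\kappa_d<2.64$ always. Moreover,

$$|B_1|=\frac{\sigma_d}{d}=\frac{\sigma_{d+2}}{2\pi}\le\frac{\sigma_7}{2\pi}<2\pi. \tag{7}$$

## B PROPOSITIONS AND PROOFS

### B.1 PROOF OF THEOREM 3.1

*Proof of (i).* Put $\delta=\varepsilon^2/4$ and $A=\{y:\varepsilon\le|y|\le C_u\}$. By continuity, $|W(y)-|y|V_u(y)|\le\delta$ at every $y\in A$. Hence $W\cdot V_u\ge|y|-\delta>0$ and $|W|\le|y|+\delta$ there. It follows that $V=W/|W|$ is locally Lipschitz near $A$, and that

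$$1\ge V\cdot V_u\ge\frac{\varepsilon-\delta}{\varepsilon+\delta}=\frac{4-\varepsilon}{4+\varepsilon}\ge\frac1{1+\varepsilon}\qquad\text{on }A. \tag{8}$$

If $|x|\le\varepsilon$, then $\hat u_W(x)=0$ and equation 2 follows from equation 6. So let $\varepsilon<|x|<1$. Follow the solution of $\dot z=V(z)$, $z(0)=x$, up to the first time $S$ at which $S=T$ or $z(S)\in\partial A$, and put $J=\int_0^Sf(z)\,dt$. The chain rule gives

$$\frac{d}{dt}u(z)=-f(z)\,V(z)\cdot V_u(z).$$

Integrating and using equation 8, we obtain

$$\frac{J}{1+\varepsilon}\le u(x)-u(z(S))\le J. \tag{9}$$

Together with equation 6, this gives $a|z(S)|\le u(z(S))\le u(x)<b$, so $|z(S)|<C_u$. The trajectory therefore does not end on the outer sphere. Thus $S$ is the stopping time in equation 1, and $\hat u_W(x)=J$ is well defined.

The left inequality in equation 9 gives

$$J-u(x)\le\varepsilon u(x)\le b\varepsilon.$$

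If $|z(S)|=\varepsilon$, the right inequality gives

$$u(x)-J\le u(z(S))\le b\varepsilon.$$

Otherwise $S=T$, so $J\ge aT$ and

$$u(x)-J\le b|x|-aT=b\,(|x|-T/C_u).$$

These three bounds prove equation 2. □

*Proof of (ii).* Equation 3 implies $4E<\varepsilon^p\le\varepsilon^2$, so some $W\in\mathcal W$ satisfies the hypothesis of (i). By continuous dependence on initial data, $\hat u_W$ is lower semicontinuous and hence measurable. With $s=T/C_u$, integrating equation 2 in polar coordinates gives

$$\|u-\hat u_W\|_{L^1(B_1)}\le b\,\sigma_d\int_0^1(r-s)_+\,r^{d-1}\,dr+|B_1|\,b\varepsilon\le\frac{b\,\sigma_d}{2}(1-s)_+^2+|B_1|\,b\varepsilon.$$

This is equation 4. Equation 5 follows because $\sigma_d\le4\pi\kappa_d$, $C_u\ge1$ and $|B_1|<2\pi$. □

### B.2 NECESSITY OF THE TWO CORRECTIONS

**Proposition B.1.**

*(a) If the hypothesis space admits only fields with no zero in $\mathbb R^d$, while $E$ is the infimum over all of $\mathcal W$, then equation 3 does not imply equation 5, whatever factor replaces $\kappa_d$.*

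*(b) If equation 3 implies equation 5 in dimension $d$ with a constant $\kappa$ in place of $\kappa_d$, then $\kappa\ge\sigma_d/(4\pi)$. In particular, $\kappa=1$ fails for $4\le d\le12$.*

*Proof.* Take $u(x)=|x|$. Then $f\equiv1$, $C_u=L=1$ and $\tilde V_u(x)=-x$. Let $\mathcal W$ consist of $\tilde V_u$ and the constant unit field $e_1$. Since $E=0$, equation 3 holds for every $\varepsilon\in(0,1)$. With a factor $\kappa$, the right-hand side of equation 5 is

$$2\pi\kappa(1-T)_+^2+2\pi\varepsilon. \tag{10}$$

(a) Only $e_1$ is admitted. Its trajectories from $\{x\in B_1:x_1>\varepsilon\}$ never reach the stopping ball, so $\hat u_{e_1}=T$ on that set. As $T\to\infty$, the $L^1$ error tends to infinity, while equation 10 stays bounded.

(b) Since $f\equiv1$, every approximant satisfies $\hat u\le T$, under either admission rule. For $T<1$ it follows that

$$\|u-\hat u\|_{L^1(B_1)}\ge\sigma_d\int_T^1(r-T)\,r^{d-1}\,dr\ge\frac{\sigma_d}{2}\,T^{d-1}(1-T)^2.$$

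Comparing with equation 10 and letting $\varepsilon\downarrow0$ gives $4\pi\kappa\ge\sigma_dT^{d-1}$. Now let $T\uparrow1$. □

### B.3 LINEAR DEPENDENCE ON THE FIELD ERROR

**Proposition B.2.** *Theorem 3.1(i) remains true with $\varepsilon/3$ in place of $\varepsilon^2/4$. Consequently, equation 4 holds whenever $3E<\varepsilon<1$.*

*Proof.* The field $W$ still has no zero on $A$. For $y\in A$, put $q=\varepsilon^2/|y|^2\le1$. Normalizing the two vectors gives $|V-V_u|\le2|W-\tilde V_u|/|y|\le\frac23\sqrt q$. Hence

$$V\cdot V_u=1-\tfrac12|V-V_u|^2\ge1-\frac{2q}{9}\ge\frac1{1+q/2}.$$

Apart from the bound $J\le u(x)+b\varepsilon$, the proof of Theorem 3.1(i) needs only $0<V\cdot V_u\le1$. To recover that bound, note that equation 6 gives $q\le\min\{1,b^2\varepsilon^2/u(y)^2\}$. The substitution $v=u(z(t))$, which is strictly decreasing in $t$, then yields

$$J=\int_{u(z(S))}^{u(x)}\frac{dv}{V\cdot V_u}\le u(x)+\frac12\int_0^\infty\min\Big\{1,\frac{b^2\varepsilon^2}{v^2}\Big\}\,dv=u(x)+b\varepsilon .$$

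Equation 4 follows by the same integration as before. □
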